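# ON THE WORST-CASE ANGLE OF THE AFFINE-SCALING DIRECTIONS FOR GENERAL LOCAL METRICS

Claude

*Autonomous unpublished manuscript*

**Abstract**

Lara, Gonzaga and Tunçel proved that, for diagonal scalings, the worst-case angle between the affine-scaling directions and the objective vector is attained at a minimal linear dependence of the constraint matrix. We extend this theorem to arbitrary families of local metrics. The angle is bounded away from $90^\circ$ for each objective vector if and only if the family lies in a cone generated by finitely many positive semidefinite matrices of rank one. It is then given by a sup–min formula. A self-concordant barrier can have this property only on a polyhedron. A scale-invariant metric that depends smoothly on the data has it for all data exactly when the metric respects direct sums. In that case the minimal linear dependencies determine the worst-case cosine up to a factor independent of the entries of the data. This covers the volumetric barrier and the Lee–Sidford barriers of even order. For the volumetric barrier in $n$ variables the factor is at most $2^{8n}$, and it can be exponential in $n$ even for totally unimodular matrices.

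**Keywords:** Affine-scaling direction, local metrics, oblique projections, circuits, self-concordant barriers

**AMS Subject Classification:** 90C05, 90C25, 90C51, 15B48

# 1 Introduction

Let $A\in\mathbb R^{m\times n}$ have rank $m<n$, and consider the linear programming problem

$$(P)\qquad \min\ c^Tx,\qquad Ax=b,\qquad x\ge0 .$$

We write $S:=\mathcal N(A)$ and $k:=n-m$. Objective vectors $c$ are always taken outside $S^\perp$. The orthogonal projection onto $\mathcal N(A)$ is $P_A$, the vector of ones is $e$, and the unit vectors are $e_i$. We put $D:=\operatorname{Diag}(d)$ and $X:=\operatorname{Diag}(x)$.

A *scaling* of $S$ is a symmetric positive semidefinite matrix $M$ with range $S$. It defines the *local metric* $\|h\|_M:=(h^TM^+h)^{1/2}$ on $S$, where $M^+$ is the pseudo-inverse. Every inner product on $S$ arises in this way. The *affine-scaling direction* $u:=Mc$ minimizes $-c^Tu+\frac12\|u\|_M^2$ over $S$. For a nonempty family $\mathcal M$ of scalings, let

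$$\tau_{\mathcal M,c}:=\inf_{M\in\mathcal M}\frac{c^TMc}{\|Mc\|}.$$

Thus $\tau_{\mathcal M,c}/\|c\|$ is the cosine of the worst-case angle. Suppose that it is positive, that $(P)$ has a finite optimal value $v$, and that feasible iterates satisfy $x^{j+1}=x^j-\alpha_jM_jc$ with $\alpha_j\ge0$ and $M_j\in\mathcal M$. Then

$$\sum_j\|x^{j+1}-x^j\|\le (c^Tx^0-v)/\tau_{\mathcal M,c},$$

so the iterates converge for every choice of step sizes. (Optimality of the limit is a separate question.)

Dikin's algorithm [4] uses the *diagonal scalings* $M_d:=DP_{AD}D$, $d\in\mathbb R^n_{++}$, whose metrics are $\|D^{-1}h\|$. Tseng and Luo [18] showed that the infimum is positive for this family, and Lara, Gonzaga and Tunçel [9] computed it. Call a nonzero vector of $S$ *minimal* (a circuit) if its support is minimal, and let $W_A$ be the finite set of minimal unit vectors. For a finite set $W$ spanning $S$, put

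$$\tau(W,c):=\min\{|c^Tw|/\|w\|\ :\ w\in W,\ c^Tw\ne0\}.$$

The main theorem of [9] (Theorem 4.2 there) is

$$\tau_{A,c}:=\inf_{d>0}\frac{c^TM_dc}{\|M_dc\|}=\tau(W_A,c).\tag{1}$$

Since (1) is an identity, what can be improved is its scope. Later work on circuits and condition measures [3, 6] also concerns diagonal scalings. However, the Hessians of Vaidya's volumetric barrier [19], of the Lee–Sidford barrier [10] and of the barriers for semidefinite programming are not diagonal.

The closest results for nondiagonal weights concern oblique projections. Forsgren [7] proved that these are uniformly bounded for diagonally dominant weights. Forsgren and Sporre [8] extended this to nonnegative combinations of finitely many positive semidefinite matrices. We know of no converse to these results, and of no earlier angle bound for the volumetric or Lee–Sidford Hessians.

A spectral comparison with the diagonal case cannot give such a bound. For $S=\mathbb R^2$ and $0<\epsilon<1$, the scaling $M=D\left(\begin{smallmatrix}1&\epsilon\\ \epsilon&1\end{smallmatrix}\right)D$ lies between $(1-\epsilon)M_d$ and $(1+\epsilon)M_d$. Yet $Me_1=(d_1^2,\epsilon d_1d_2)^T$ becomes orthogonal to $e_1$ as $d_1/d_2\to0$.

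Section 2 collects the known facts that we need. In Section 3 we characterize the families for which $\tau_{\mathcal M,c}>0$ for every $c$, and extend (1) to all of them (Theorem 3.1). In particular, the sufficient condition of [8] is also necessary. In Section 4 we show that a self-concordant barrier can have this property only on a polyhedron (Theorem 4.1), and that for $(P)$ it suffices to test $n$ objective vectors (Theorem 4.2). In Section 5 we determine the smooth scale-invariant metrics for which (1) holds up to a factor independent of the entries of $A$ and $c$ (Theorem 5.1). They include the volumetric barrier and the Lee–Sidford barriers of even order. We end with exponential upper and lower bounds on this factor for the volumetric barrier (Theorem 5.2).

# 2 Oblique projections and minimal linear dependencies

Here and in Section 3, $S$ may be any nonzero subspace. By the Cauchy–Schwarz inequality,

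$$c^TMc=\max\{(c^Th)^2: h\in S,\ \|h\|_M\le1\},\tag{2}$$

and $\hat u:=Mc/c^TMc$ minimizes $\|h\|_M$ over $\{h\in S:c^Th=1\}$. Note that $1/\tau_{\mathcal M,c}=\sup_{M\in\mathcal M}\|\hat u\|$.

**Lemma 2.1** *(Dikin [5]; see also Stewart [16] and Todd [17]) Let $V$ have full column rank. The matrices $(V^T\Lambda V)^{-1}V^T\Lambda$ are uniformly bounded over the positive diagonal matrices $\Lambda$.*

By continuity, the bound also holds for nonnegative diagonal $\Lambda$ whenever the inverse exists.

The next lemma is a standard form of the Cauchy–Binet formula. We write $\omega^I:=\prod_{i\in I}\omega_i$, and $V_I$ for the submatrix of $V$ with rows in $I$.

**Lemma 2.2** *Let $V\in\mathbb R^{p\times k}$ have rank $k$, and let $H(\omega):=V^T\operatorname{Diag}(\omega)V$. There are vectors $\gamma_I\in\mathbb R^k$, independent of $\omega$, such that*

$$\det H(\omega)=\sum_{|B|=k}\omega^B\det(V_B)^2,\qquad \operatorname{adj}H(\omega)=\sum_{|I|=k-1}\omega^I\gamma_I\gamma_I^T .$$

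*Each $V\gamma_I$ is zero or a minimal vector of $\mathcal R(V)$.*

**Proof.** The first identity is the Cauchy–Binet formula. Define $\gamma_I$ by $\gamma_I^Ty=\det\binom{V_I}{y^T}$. Append the row $y^T$ to $V$ with weight one, and compare the first identity with $\det(H+yy^T)=\det H+y^T(\operatorname{adj}H)y$. This gives the second identity. If $\gamma_I\ne0$, then $V_I$ has rank $k-1$. Hence $V\gamma_I$ spans $\{h\in\mathcal R(V):h_I=0\}$ and is minimal. □

For a finite set $W$, let $\mathcal C(W):=\operatorname{cone}\{ww^T:w\in W\}$, a closed cone. We call a finite set $W\subset S$ a *generating set* for $\mathcal M$ if $\mathcal M\subseteq\mathcal C(W)$. Such a set spans $S$. The following lemma isolates the two halves of the argument in [9].

**Lemma 2.3** *(a) If $W$ is a generating set for $\mathcal M$, then $\tau_{\mathcal M,c}\ge\tau(W,c)$.*

*(b) Suppose there is $K$ such that, for every $d>0$, some $M\in\mathcal M$ satisfies $K^{-1}M_d\preceq M\preceq KM_d$. Then $\tau_{\mathcal M,c}\le\tau(W_A,c)$.*

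**Proof.** If $M=\sum\lambda_www^T$ with $\lambda\ge0$, then

$$\|Mc\|\le\sum\lambda_w|c^Tw|\,\|w\|\le c^TMc/\tau(W,c).$$

For (b), take $w\in W_A$ with $c^Tw>0$. Let $d$ equal $1$ on the support of $w$ and $\epsilon$ elsewhere. For the corresponding $M$, the minimizing property of $\hat u$ gives $\|D^{-1}\hat u\|\le K/c^Tw$. As $\epsilon\to0$, the vector $\hat u$ stays bounded and its entries outside the support of $w$ tend to zero. Since $w$ is minimal, $\hat u\to w/c^Tw$. □

If the columns of $V$ form a basis of $S$, then $M_d=V(V^TD^{-2}V)^{-1}V^T$. So $W_A$ is a generating set for the diagonal scalings by Lemma 2.2, and Lemma 2.3 recovers (1).

# 3 A characterization of the worst-case angle

Our main tool is a converse of Lemma 2.3(a). It assumes no uniformity in $c$. For compact sets of positive definite matrices its conclusion is due to Motzkin and Wasow [12]. The difficulty lies near the singular matrices.

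**Lemma 3.1** *Let $\mathcal F$ be a set of positive semidefinite $k\times k$ matrices. Suppose that for each $c\in\mathbb R^k$ there is $K(c)\ge0$ with*

$$\|Mc\|\le K(c)\,c^TMc\qquad\text{for all }M\in\mathcal F.\tag{3}$$

*Then $\mathcal F\subseteq\mathcal C(W)$ for some finite $W\subset\mathbb R^k$.*

**Proof.** We use induction on $k$, the case $k\le1$ being trivial. Condition (3) is preserved by positive multiples and by limits of matrices. So we may assume that $\mathcal F$ is compact and that its members have trace one. It then suffices to find, for each $M^0\in\mathcal F$, a finite set that serves all members of $\mathcal F$ near $M^0$.

Let $r\ge1$ be the rank of $M^0$. Choose orthonormal coordinates in which

$$M^0=\begin{pmatrix}M^0_{11}&0\\0&0\end{pmatrix},\qquad M=\begin{pmatrix}M_{11}&M_{21}^T\\M_{21}&M_{22}\end{pmatrix},$$

with $M_{11}^0$ positive definite of order $r$. The matrix $M^0_{11}$ is interior to a simplex of positive definite matrices. Taking the spectral decompositions of its vertices, we obtain a finite $W_1\subset\mathbb R^r$ with $M_{11}^0\in\operatorname{int}\mathcal C(W_1)$. This settles the case $r=k$.

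Let $r<k$. The blocks $M_{22}$, $M\in\mathcal F$, satisfy (3) in dimension $k-r$. By induction there is a finite set $W_2$ of unit vectors such that each block can be written as

$$M_{22}=\sum_{g\in W_2}\lambda_ggg^T,\qquad\lambda\ge0 .$$

Let $v$ be a column of $M_{21}$ and $y\in\mathbb R^{k-r}$ a unit vector. Applying (3) to $c=(0,y)$ gives

$$v^Ty\le\|Mc\|\le K(c)\sum_g\lambda_g(g^Ty)^2\le K(c)\sum_g\lambda_g|g^Ty|.\tag{4}$$

The hyperplanes $g^\perp$ cut $\mathbb R^{k-r}$ into finitely many polyhedral cones. Choose finitely many unit generators $y$ for each cone, and let $K$ be the largest of the corresponding constants in (4). This $K$ does not depend on $M$. On each cone, both $v^Ty$ and $\sum\lambda_g|g^Ty|$ are linear in $y$. Therefore

$$v^Ty\le K\sum_g\lambda_g|g^Ty|\qquad\text{for all }y\in\mathbb R^{k-r}.$$

The right side is the support function of the zonotope $\sum_g\lambda_g[-Kg,Kg]$, so $v$ lies in this zonotope. Doing this for every column, we obtain

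$$M_{21}=\sum_g\lambda_g\,g\,a_g^T,\qquad a_g\in[-K,K]^r.$$

Write $a_g=\sum_zp_{g,z}z$ as a convex combination of the vertices $z$ of this cube. Then

$$M-\sum_{g,z}\lambda_gp_{g,z}\binom zg\binom zg^T=\begin{pmatrix}M_{11}-E&0\\0&0\end{pmatrix},\qquad E:=\sum_{g,z}\lambda_gp_{g,z}zz^T.$$

We have $\|E\|\le rK^2\sum\lambda_g=rK^2\operatorname{tr}M_{22}$, which tends to zero as $M\to M^0$. Hence $M_{11}-E\in\mathcal C(W_1)$ for $M$ near $M^0$. The vectors $(z,g)$ and $(w,0)$, $w\in W_1$, form the required finite set. □

We can now state the main result.

**Theorem 3.1** *For any nonempty family $\mathcal M$ of scalings of $S$, the following are equivalent.*

*(a) $\tau_{\mathcal M,c}>0$ for every $c\notin S^\perp$.*

*(b) $\mathcal M$ has a generating set.*

*(c) There is a matrix $G$ such that, for each $M\in\mathcal M$, some nonnegative diagonal $\Lambda$ satisfies $\|h\|_M^2=h^TG^T\Lambda Gh$ for all $h\in S$.*

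*(d) For every subspace $S_0\subseteq S$, the projections of $S$ onto $S_0$ in the metrics $\|\cdot\|_M$, $M\in\mathcal M$, are uniformly bounded in the Euclidean operator norm.*

*When these conditions hold, for every $c\notin S^\perp$,*

$$\tau_{\mathcal M,c}=\sup_W\ \min\left\{\frac{|c^Tw|}{\|w\|}:w\in W,\ c^Tw\ne0\right\},\tag{5}$$

*where $W$ ranges over the generating sets for $\mathcal M$.*

**Proof.** Identify $S$ with $\mathbb R^k$ by an orthonormal basis, and replace $c$ by its projection onto $S$. The scalings are then positive definite, and $\|h\|_M^2=h^TM^{-1}h$.

Lemma 3.1 shows that (a) implies (b). Given (b), apply Lemma 2.2 to the matrix whose rows are the vectors of a generating set. It shows that every $M^{-1}$ is a nonnegative combination of the fixed matrices $\gamma_I\gamma_I^T$, which is (c).

Assume (c), and let the columns of $Z$ be a basis of $S_0\neq\{0\}$. The projection onto $S_0$ is $Z(Z^TG^T\Lambda GZ)^{-1}Z^TG^T\Lambda G$. Lemma 2.1 with $V=GZ$ gives (d).

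Assume (d). Take $S_0=c^\perp$ and fix $h$ with $c^Th=1$. Then $\hat u$ equals $h$ minus its projection onto $S_0$. So $\hat u$ is bounded, and (a) holds.

In (5), the inequality "$\ge$" is Lemma 2.3(a). For the reverse inequality, fix $c$, a generating set $W$ and $\epsilon>0$. Let $v_1,\dots,v_p$ be the vectors $w/c^Tw$ with $w\in W$, $c^Tw\ne0$. For $\lambda$ in the unit simplex of $\mathbb R^p$, put $v(\lambda):=\sum\lambda_jv_j$. Every $M\in\mathcal M$ has the form

$$M=(c^TMc)\sum_j\lambda_jv_jv_j^T+M',\qquad M'\in\mathcal C(W\cap c^\perp),$$

with $\lambda$ in the simplex. Then $v(\lambda)=\hat u$, so $\|v(\lambda)\|\le1/\tau_{\mathcal M,c}$.

Fix a finite triangulation of the simplex such that $v(\cdot)$ varies by at most $\epsilon$ on each cell. Our $\lambda$ is a convex combination of vertices $\nu$ of the triangulation satisfying

$$\|v(\nu)\|\le1/\tau_{\mathcal M,c}+\epsilon.\tag{6}$$

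Moreover,

$$\sum_j\nu_jv_jv_j^T=v(\nu)v(\nu)^T+\sum_{i<j}\nu_i\nu_j(v_i-v_j)(v_i-v_j)^T.$$

So we obtain another generating set $W'$ by taking $W\cap c^\perp$, the differences $v_i-v_j$, and the vectors $v(\nu)$ for the vertices satisfying (6). The first two kinds of vectors are orthogonal to $c$, while $c^Tv(\nu)=1$. Hence $\tau(W',c)\ge(1/\tau_{\mathcal M,c}+\epsilon)^{-1}$. Letting $\epsilon\to0$ proves (5). □

For the diagonal scalings, (1) says that the supremum in (5) is attained at $W_A$. Condition (c) says that every family satisfying (a) consists of diagonally weighted metrics for one fixed, possibly larger, system of linear forms.

# 4 Self-concordant barriers

Let $Q$ be a closed convex set that contains no line and whose affine hull is parallel to $S$. Let $F$ be a $\vartheta$-self-concordant barrier on the relative interior of $Q$. Its Hessian at $x$ defines a metric $\|\cdot\|_x$ on $S$. We write $\tau_{F,c}$ for the measure of the corresponding family of scalings. With $\kappa:=\vartheta+2\sqrt\vartheta$, every $h\in S$ satisfies

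$$\|h\|_x\le1\ \Longrightarrow\ x\pm h\in Q\ \Longrightarrow\ \|h\|_x\le\kappa;\tag{7}$$

see [13, Theorems 4.1.3, 4.1.5 and 4.2.5].

**Theorem 4.1** *The set $Q$ admits a self-concordant barrier $F$ with $\tau_{F,c}>0$ for every $c\notin S^\perp$ if and only if $Q$ is a polyhedron.*

**Proof.** The logarithmic barrier of a polyhedron satisfies Theorem 3.1(c). For the converse, identify the affine hull of $Q$ with $\mathbb R^k$. By Theorem 3.1(c), all Hessians of $F$ lie in $\mathcal C(U)$ for some finite set $U$ of nonzero vectors.

Let $y$ be a boundary point with a unique supporting hyperplane, and let $\nu$ be its inner unit normal. By the separation theorem, $y+tz\in\operatorname{int}Q$ for small $t>0$ whenever $\nu^Tz>0$. Put $x_t:=y+t\nu$. The first implication in (7) gives $t\|\nu\|_{x_t}\ge1$.

For $h\perp\nu$ and any $R>0$, we have $x_t\pm tRh\in Q$ for small $t$. So $t\|h\|_{x_t}\le\kappa/R$ for small $t$, and hence $t\|h\|_{x_t}\to0$. Bounding the mixed terms by the Cauchy–Schwarz inequality, we get

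$$\nabla^2F(x_t)/\|\nu\|_{x_t}^2\to\nu\nu^T.$$

Thus $\nu\nu^T\in\mathcal C(U)$, which forces $\nu$ to be parallel to a member of $U$. So only finitely many normals $\nu$ occur. A full-dimensional closed convex set is the intersection of its supporting half-spaces at such points $y$ [15, Theorem 18.8]. Hence $Q$ is a polyhedron. □

In particular, no choice of barrier extends the Tseng–Luo bound to all objectives on a nonpolyhedral semidefinite or second-order cone feasible region. On a polyhedron, the coordinate objectives decide the matter. Recall the complexity measure $\bar\chi(A)=\max_J\|A_J^{-1}A\|$, where $A_J$ ranges over the nonsingular $m\times m$ column submatrices of $A$.

**Theorem 4.2** *Suppose that $(P)$ has a strictly positive feasible point, and let $F$ be any $\vartheta$-self-concordant barrier for its feasible region. Put $\tau_*:=\min\{\tau_{F,e_i}:e_i\notin S^\perp\}$. Then, for every $c\notin S^\perp$,*

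$$\tau_{F,c}\ge\frac{\tau_*}{k\,\kappa^2\,\bar\chi(A)}\ \tau_{A,c}.$$

**Proof.** We may assume $\tau_*>0$. Fix a feasible $x>0$ with scaling $M$, and choose a basis $J$ maximizing $\sum_{j\in J}x_j$. For $i\notin J$, let $w^i\in S$ be the minimal vector supported in $J\cup\{i\}$ with $w^i_i=1$. Since $A_J^{-1}A$ contains an identity matrix and the column $A_J^{-1}A_i$,

$$\|w^i\|^2=1+\|A_J^{-1}A_i\|^2\le\bar\chi(A)^2.$$

Every $j\in J$ in the support of $w^i$ can be exchanged for $i$, so $x_j\ge x_i$. Thus both points $x\pm x_iw^i/\|w^i\|$ are feasible. By (2), (7) and (1),

$$c^TMc\ge\frac{x_i^2(c^Tw^i)^2}{\kappa^2\|w^i\|^2}\ge\frac{\tau_{A,c}}{\kappa^2\bar\chi(A)}\,x_i^2|c^Tw^i|.$$

Also $e_i^TMe_i\le x_i^2$ by (2) and (7), so $\|Me_i\|\le x_i^2/\tau_*$. The vectors $w^i$ form a basis of $S$, and therefore $c-\sum_{i\notin J}(c^Tw^i)e_i\in S^\perp$. It follows that

$$\|Mc\|\le\frac1{\tau_*}\sum_{i\notin J}x_i^2|c^Tw^i|\le\frac{k\kappa^2\bar\chi(A)}{\tau_*\tau_{A,c}}\,c^TMc.\qquad\square$$

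# 5 Scale-invariant metrics

Theorem 4.2 does not say whether $\tau_*$ is positive for a given barrier, and its constant depends on $A$. We now address both points for metrics computed smoothly from the scaled data.

Fix $n$ and $k$, and let $\mathcal P$ be the compact manifold of $n\times n$ orthogonal projections of rank $k$. A *rule* $\Sigma$ assigns to each $P\in\mathcal P$ a scaling $\Sigma(P)$ of $\mathcal R(P)$. It is *smooth* if it is of class $C^\infty$. It is *separable* if $\Sigma(P)$ is block diagonal for every partition of the indices for which $P$ is block diagonal. In other words, a separable rule does not couple independent subproblems.

A rule produces the family

$$\{D\,\Sigma(P_{AD})\,D\ :\ d\in\mathbb R^n_{++}\},$$

whose measure we denote by $\tau^\Sigma_{A,c}$. As in (1), $d$ ranges over the strictly positive feasible points for all right-hand sides. The rule $\Sigma(P)=P$ gives the diagonal scalings.

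## 5.1 A majorant for the classical direction

The scaled classical direction may have small entries through cancellation, and another rule need not reproduce that cancellation. We therefore construct a majorant whose entries control one another. It is obtained by averaging over complex diagonal weights, an idea related to the averaging of resolvents in Aizenman and Molchanov [1].

For a nonzero polynomial $f$ in $n$ variables, let

$$\mu(f):=\exp\int\log|f(e+\zeta/2)|\,d\zeta,$$

where the $\zeta_j$ are independent and uniform on the unit circle. Put $\mu(0):=0$. This is Mahler's measure [11] after a change of variables. We use the following standard properties.

- The integral is finite, and $\mu(fg)=\mu(f)\mu(g)$.
- We have $|f(e)|\le\mu(f)\le\max_\zeta|f(e+\zeta/2)|$. Equality holds on the left if $f(e+\zeta/2)\ne0$ whenever all $|\zeta_j|\le1$.
- (Jensen's formula) The mean of $\log|\alpha+\beta\zeta_j|$ over $\zeta_j$ is $\log\max\{|\alpha|,|\beta|\}$.

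**Lemma 5.1** *Let $d>0$, $P:=P_{AD}$ and $\bar c:=Dc$. There is $\pi\in\mathbb R^n_+$ such that*

*(i) $|(P\bar c)_i|\le\pi_i$ for all $i$;*

*(ii) $|P_{ij}|\,\pi_j\le4\pi_i$ for all $i,j$;*

*(iii) $\tau_{A,c}\|D\pi\|\le(3/2)^n\|P\bar c\|^2$.*

**Proof.** Write $P=VV^T$ with $V^TV=I$. In the notation of Lemma 2.2, put $g_I:=V\gamma_I$ and

$$\Delta(\omega):=\det H(\omega),\qquad N(\omega):=V\operatorname{adj}H(\omega)\,V^T=\sum_I\omega^Ig_Ig_I^T.$$

Both are affine in each $\omega_j$, with $N(e)=P$ and $\Delta(e)=1$. Define $f_i:=e_i^TN\bar c$ and $\pi_i:=\mu(f_i)$. Then (i) holds because $f_i(e)=(P\bar c)_i$.

Differentiating $N/\Delta=VH^{-1}V^T$ in $\omega_j$ gives $Ne_je_j^TN=N\partial_j\Delta-\Delta\partial_jN$. Hence

$$N_{ij}f_j=f_i\,\partial_j\Delta-\Delta\,\partial_jf_i .$$

At $\omega=e+\zeta/2$, write $f_i=\alpha_0+\alpha_1\zeta_j$ and $\Delta=\delta_0+\delta_1\zeta_j$, with coefficients independent of $\zeta_j$. Then

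$$|N_{ij}f_j|=2|\alpha_0\delta_1-\delta_0\alpha_1|\le4\max\{|\alpha_0|,|\alpha_1|\}\max\{|\delta_0|,|\delta_1|\}.$$

Taking logarithms, integrating and using Jensen's formula, we get

$$\mu(N_{ij})\mu(f_j)\le4\mu(f_i)\mu(\Delta).$$

If all $|\zeta_l|\le1$, then $\|H(e+\zeta/2)-I\|\le1/2$, so $\Delta$ does not vanish there. Thus $\mu(\Delta)=1$. Since $|P_{ij}|\le\mu(N_{ij})$, we obtain (ii).

Finally, $\pi_i\le(3/2)^n\sum_I|\bar c^Tg_I|\,|(g_I)_i|$, and so

$$\|D\pi\|\le(3/2)^n\sum_I|\bar c^Tg_I|\,\|Dg_I\|.$$

Whenever $\bar c^Tg_I=c^TDg_I$ is nonzero, $Dg_I$ is a minimal vector of $S$, and (1) gives $\tau_{A,c}\|Dg_I\|\le|\bar c^Tg_I|$. As $\sum_I(\bar c^Tg_I)^2=\|P\bar c\|^2$, part (iii) follows. □

## 5.2 A characterization for smooth rules

**Theorem 5.1** *For a smooth rule $\Sigma$, the following are equivalent.*

*(a) $\tau^\Sigma_{A,c}>0$ for every $A\in\mathbb R^{m\times n}$ of rank $m$ and every $c\notin\mathcal R(A^T)$.*

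*(b) $\Sigma$ is separable.*

*(c) There is $K$, depending only on the rule (including its dimensions), such that for all these $A$ and $c$,*

$$K^{-1}\tau(W_A,c)\le\tau^\Sigma_{A,c}\le\tau(W_A,c).$$

**Proof.** Clearly (c) implies (a). Suppose that (b) fails. Then some $P$ is block diagonal for a partition $[I,I^c]$, while $\Sigma(P)_{ji}\ne0$ for some $i\in I$ and $j\notin I$. Take $A$ with $P_A=P$ and $c=e_i$. Let $d$ equal $\epsilon$ on $I$ and $1$ elsewhere, so that $P_{AD}=P$. The direction $u=D\Sigma(P)Dc$ satisfies

$$c^Tu=\epsilon^2\Sigma(P)_{ii},\qquad\|u\|\ge\epsilon|\Sigma(P)_{ji}|.$$

Letting $\epsilon\to0$ shows that (a) fails.

Now assume (b). By compactness, there is $K_0$ with $K_0^{-1}P\preceq\Sigma(P)\preceq K_0P$ on $\mathcal P$. So the upper bound in (c) is Lemma 2.3(b). For the lower bound, we first show that there is $K_1$ with

$$|\Sigma(P)_{ij}|\le K_1\max_\Gamma\prod_{\{r,s\}\in\Gamma}|P_{rs}|\qquad(P\in\mathcal P,\ i\ne j),\tag{8}$$

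where $\Gamma$ ranges over the simple paths from $i$ to $j$ in the complete graph on $\{1,\dots,n\}$.

Let $\mathcal O$ be the set of symmetric matrices at operator-norm distance less than $1/4$ from $\mathcal P$. For $Y\in\mathcal O$, let $\Pi(Y)\in\mathcal P$ be the spectral projection for the eigenvalues above $1/2$. The map $\Pi$ is smooth and preserves block diagonal structure. Choose a smooth function $\varphi$ that has compact support in $\mathcal O$ and equals $1$ on $\mathcal P$. Then

$$f(Y):=\varphi(Y)\,\Sigma(\Pi(Y))_{ij},$$

extended by zero, is smooth with bounded derivatives on all symmetric matrices. By (b), it vanishes whenever $Y$ is block diagonal with $i$ and $j$ in different blocks.

For an edge set $E$, let $P^E$ be $P$ with its off-diagonal entries outside $E$ set to zero. By inclusion–exclusion,

$$f(P)=\sum_E\delta_E,\qquad\delta_E:=\sum_{E'\subseteq E}(-1)^{|E\setminus E'|}f(P^{E'}).$$

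If $E$ contains no path from $i$ to $j$, every term of $\delta_E$ is zero. Otherwise fix such a path $\Gamma\subseteq E$, and group the terms by $E'\setminus\Gamma$. Up to sign, each group is the integral of a mixed partial derivative of $f$ over a box with side lengths $|P_{rs}|$, $\{r,s\}\in\Gamma$. This proves (8).

Fix $d$, and take $P$, $\bar c$ and $\pi$ as in Lemma 5.1. Applying part (ii) along a path $\Gamma$ gives $\pi_j\prod_\Gamma|P_{rs}|\le4^n\pi_i$. Hence, with $K_2:=\max\{K_0,4^nK_1\}$,

$$|\Sigma(P)_{ij}|\,\pi_j\le K_2\pi_i\qquad\text{for all }i,j.$$

By part (i), the vector $\bar u:=\Sigma(P)\bar c=\Sigma(P)P\bar c$ satisfies $|\bar u_i|\le nK_2\pi_i$. For $u=D\bar u$, part (iii) now yields

$$\tau_{A,c}\|u\|\le nK_2(3/2)^n\|P\bar c\|^2\le nK_0K_2(3/2)^n\,c^Tu.$$

Together with (1), this is (c). □

We apply this to specific barriers. For $Z\in\mathbb R^{n\times k}$ of rank $k$ and $q\ge2$, let

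$$\Phi_q(Z):=\tfrac12\max_{\xi\ge0}\left\{\log\det(Z^T\Xi^{1-2/q}Z)-(1-2/q)\,e^T\xi\right\},\tag{9}$$

where $\Xi:=\operatorname{Diag}(\xi)$ and $\Xi^0:=I$. Let the columns of $Z$ be a basis of $S$, and put $F_q(x):=\Phi_q(X^{-1}Z)$. Up to normalization, $F_2$ is the volumetric barrier [19], and $F_q$ with $q>2$ is the Lee–Sidford barrier of order $q$ [10].

**Corollary 5.1** *For every even $q\ge2$, the Hessians of $F_q$ define a smooth separable rule. Hence Theorem 5.1(c) holds for them, with $K$ depending only on $n$ and $q$.*

**Proof.** Let $z_i^T$ be the rows of $Z$. We claim that

$$\Phi_q(Z)+\frac k2=\min_{G\succ0}\left\{\frac1q\sum_i(z_i^TGz_i)^{q/2}-\frac12\log\det G\right\}.\tag{10}$$

The function in braces has compact level sets and a positive definite Hessian in $G$. Its minimizer satisfies $G^{-1}=Z^T\Xi^{1-2/q}Z$ with $\xi_i=(z_i^TGz_i)^{q/2}$. This pair is a saddle point of

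$$\tfrac12\left[\operatorname{tr}(GZ^T\Xi^{1-2/q}Z)-(1-2/q)\,e^T\xi-\log\det G\right],$$

whose max–min and min–max are the two sides of (10). Since $q$ is even, (10) and the implicit function theorem show that $\Phi_q$ is smooth.

Let the columns of $V$ be a basis of $\mathcal R(P)$, where $P=P_{AX}$, and put $\Psi(y):=\Phi_q(\operatorname{Diag}(\exp(-y))V)$. By (9), a change of basis adds only a constant to $\Psi$. Therefore

$$X\nabla^2F_q(x)X=\nabla^2\Psi(0)-\operatorname{Diag}(\nabla\Psi(0))=:\Omega(P)$$

is a smooth function of $P$ alone.

The function $\Psi$ is convex by (9) and Lemma 2.2. By (10), $-\nabla\Psi(0)$ is the vector $\xi$ above for $Z=V$, which is positive on the nonzero rows of $V$. So $\Omega(P)\succeq\Xi$ is positive definite on $\mathcal R(P)$. The Hessian metric thus comes from the smooth rule $\Sigma(P)=(P\,\Omega(P)P+I-P)^{-1}P$.

If $P$ is block diagonal, choose $V$ block diagonal. Deleting the off-diagonal blocks of $G$ leaves the sum in (10) unchanged and does not decrease $\det G$. Hence $\Psi$ is a sum of functions of the separate blocks of $y$, and $\Sigma(P)$ is block diagonal. □

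## 5.3 Bounds on $\tau$ for the volumetric barrier

Write $\tau^{\rm vol}_{A,c}$ for the measure when $q=2$. Let $\sigma_i:=P_{ii}$, and let $P\circ P$ be the entrywise square of $P$. Differentiating $\Psi$ gives the familiar formula

$$\Omega=3\operatorname{Diag}(\sigma)-2\,P\circ P.$$

The matrix $P\circ P$ is positive semidefinite and nonnegative, with row sums $\sigma_i$. Hence $\operatorname{Diag}(\sigma)\preceq\Omega\preceq3I$.

We shall estimate an inverse after a diagonal similarity, as in the method of Combes and Thomas [2]. The next lemma supplies the similarity.

**Lemma 5.2** *Let $P$ be an orthogonal projection, and let $\pi>0$ satisfy $|P_{ij}|\pi_j\le4\pi_i$ for all $i,j$. There is $\rho$ with $\pi\le\rho\le2^{n/2}\pi$ and $\sum_jP_{ij}^2\rho_j^2\le17\rho_i^2$ for all $i$.*

**Proof.** Order the indices so that $\pi_1\ge\dots\ge\pi_n$. Define

$$\theta_1:=1,\qquad\theta_{j+1}:=\min\{\theta_j\pi_j^2/\pi_{j+1}^2,\ \theta_1+\dots+\theta_j\},\qquad\rho_j:=\sqrt{\theta_j}\,\pi_j.$$

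Then $\theta$ is nondecreasing, $\theta_j\le2^{j-1}$, and $\rho$ is nonincreasing. Fix $i$, and let $s$ be the first index with $\rho_s=\rho_i$. Since the rows of $P$ have norm at most one, the terms with $j\ge s$ contribute at most $\rho_i^2$.

If $s>1$, then $\rho_s<\rho_{s-1}$, which forces $\theta_s=\sum_{j<s}\theta_j$. So the remaining terms contribute at most $16\pi_i^2\theta_s\le16\rho_i^2$. □

**Theorem 5.2** *(a) For every $A$ of full row rank and every $c\notin\mathcal R(A^T)$,*

$$2^{-8n}\,\tau(W_A,c)\le\tau^{\rm vol}_{A,c}\le\tau(W_A,c).$$

*(b) For each $n=2p+1$, $p\ge1$, there are a totally unimodular $A$ and a coordinate vector $c$ with*

$$\tau(W_A,c)\ge n^{-1/2},\qquad\tau^{\rm vol}_{A,c}\le(446/459)^p.$$

**Proof.** The upper bound in (a) is part of Corollary 5.1. For the lower bound, fix $d$ and take $P=VV^T$, $\bar c$ and $\pi$ as in Lemma 5.1 and its proof. Put $Y:=I+(\Omega-I)P$. This matrix is block triangular for the decomposition $\mathcal R(P)\oplus\mathcal N(P)$, which shows that

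$$\Sigma(P)=PY^{-1}P,\qquad\det Y=\det(V^T\Omega V).$$

By Lemma 2.2, $\sum_B\det(V_B)^2=1$ and $\sum_{B\ni i}\det(V_B)^2=\partial_i\Delta(e)=\sigma_i$. The arithmetic–geometric mean inequality gives, with $0^0:=1$,

$$\det Y\ge\sum_B\det(V_B)^2\sigma^B\ge\prod_i\sigma_i^{\sigma_i}\ge(2/3)^n.$$

For $\epsilon>0$, the vector $\pi+\epsilon e$ satisfies the hypothesis of Lemma 5.2. Let $\rho$ be the resulting vector, and let a tilde denote the similarity $L\mapsto\operatorname{Diag}(\rho)^{-1}L\operatorname{Diag}(\rho)$. The rows of $\tilde P$ have Euclidean norm at most $\sqrt{17}$. Row $i$ of $\tilde\Omega-I$ has $1$-norm at most

$$|3\sigma_i-1|+2\sum_j|P_{ij}|\,|\tilde P_{ij}|\le2+2\sqrt{17}.$$

Hence the rows of $\tilde Y$ have Euclidean norm at most $1+(2+2\sqrt{17})\sqrt{17}<44$. By Cramer's rule and Hadamard's inequality, the entries of $\tilde Y^{-1}$ are at most $44^{n-1}(3/2)^n$ in absolute value.

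Since $|(P\bar c)_j|\le\rho_j$, the vector $\bar u=PY^{-1}P\bar c$ satisfies

$$|\bar u_i|\le\sqrt{17}\,n^{3/2}\,44^{n-1}(3/2)^n\rho_i.$$

Use $\rho\le2^{n/2}(\pi+\epsilon e)$ and let $\epsilon\to0$. For $u=D\bar u$, the bound $\Omega\preceq3I$ gives $\|P\bar c\|^2\le3c^Tu$. Lemma 5.1(iii) and $3\sqrt{17}<44$ then yield

$$\tau_{A,c}\|u\|\le n^{3/2}(99\sqrt2)^n\,c^Tu\le2^{8n}\,c^Tu,$$

where the last step uses $n^{3/2}\le(7/4)^n$. This proves (a).

For (b), name the coordinates $s_0,s_1,t_1,\dots,s_p,t_p$, and call the subscript the *level*. Let $Ah=0$ be the system

$$s_l-t_l-s_{l-1}=0,\qquad l=1,\dots,p,$$

and let $c^Th=s_0$. Each column of $A$ has at most one $+1$ and at most one $-1$. So $A$ is totally unimodular, its minimal vectors are multiples of $\{0,\pm1\}$-vectors, and $\tau(W_A,c)\ge n^{-1/2}$.

Let $d$ equal $3R^l$ at $s_l$ and $R^l$ at $t_l$, and let $R\to\infty$. The equations of $\mathcal N(AD)$ are $3s_l-t_l-3R^{-1}s_{l-1}=0$. So $P=P_{AD}$ tends to a block diagonal matrix whose block at each level $l\ge1$ is $\frac1{10}\left(\begin{smallmatrix}1&3\\3&9\end{smallmatrix}\right)$. The level-$l$ block of the Hessian $L:=D^{-1}\Omega D^{-1}$ therefore satisfies

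$$R^{2l}L_{[l]}\to\frac1{900}\begin{pmatrix}28&-54\\-54&972\end{pmatrix}.$$

By Lemma 2.1, the oblique projections $DPD^{-1}$ are bounded. As $P$ is symmetric, its entries between levels $l$ and $j$ are $O(R^{-|l-j|})$. For $j\ne l$, the corresponding entries of $L$ are thus $O(R^{-l-j-2|l-j|})=O(R^{-2l-1})$.

For $l=1,\dots,p$, let $z^l$ have $s_l=t_l=1$, $t_{l+1}=-1$ if $l<p$, and zeros elsewhere. Then $z^l\in S\cap c^\perp$, so $\hat u$ solves the $n$ equations

$$A\hat u=0,\qquad c^T\hat u=1,\qquad R^{2l}(z^l)^TL\hat u=0\quad(l=1,\dots,p).$$

By the preceding estimates, the last $p$ equations converge coefficientwise to $(-26s_l+918t_l)/900=0$. The limiting system is nonsingular. Its solution has $t_l=\frac{13}{459}s_l$ and $s_l=(459/446)^l$. Hence $\hat u$ converges to this solution, and $1/\tau^{\rm vol}_{A,c}\ge(459/446)^p$. □

Thus the volumetric barrier always has a positive angle measure, but the measure can be exponentially small on network problems where the classical one is at least $n^{-1/2}$. We do not know whether a bound as in Theorem 5.1(c) holds for the universal barrier of [14].

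# Appendix

The results were stated for the primal problem. The dual problem minimizes $\bar x^Ts$ over the nonnegative vectors of $c+S^\perp$, where $A\bar x=b$. If $b\ne0$, every statement applies to it after replacing $S$ by $S^\perp$, the objective by $\bar x$, and $A$ by a full row rank matrix with null space $S^\perp$. This extends the dual half of [9, Theorem 4.2] in the same way.
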